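\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Randomized Online NOMA Grouping for Massive IoT Access: Beating the Competitive Ratio of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers online device grouping for massive Internet of things (IoT) access with uplink non-orthogonal multiple access (NOMA). The slots of one frame are revealed one at a time, each device transmits at most once and at a fixed power, and at most $M$ devices share a slot. For maximizing the number of served devices, Mlika and Cherkaoui obtained the competitive ratio $2$ and a matching deterministic lower bound. We show that randomization beats this ratio against an oblivious adversary. First, we settle the open offline case by proving NP-hardness for $M=2$. Second, for arbitrary powers, we give a polynomial time algorithm with ratio $2-\Omega(1/M)$, and we prove that no randomized algorithm has ratio below $2-O(\sqrt{\ln M/M})$. Then, we consider devices that are decoded in order of received power, as happens when all powers are equal. In this case we obtain the ratio $25/13<1.924$ for $M=2$. Finally, in the same case, we obtain a ratio smaller than $2$ by a constant that does not depend on $M$. This constant is very small, and this last algorithm is not claimed to run in polynomial time.
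\end{abstract}

\begin{IEEEkeywords}
Internet of things, NOMA, user grouping, NP-hardness, randomized competitive algorithms.
\end{IEEEkeywords}

\section{Introduction}
A cell that supports the Internet of things (IoT) has to collect short packets from far more devices than it has resource blocks. Non-orthogonal multiple access (NOMA) helps by letting a group of devices transmit in the same block. The base station (BS) separates their signals by successive interference cancellation (SIC). Since the packets are short, a natural measure of performance is the number of served devices (NSD).

Which devices can share a slot depends on the channel gains in that slot, and the BS does not know the future gains. A device that is served now may displace another one that will never have a usable channel again. Serving a largest group in every slot guarantees half of the optimal NSD~\cite{MC}. In this paper, we determine when randomization guarantees more. It does so for every limit $M$ on the group size. The gain stays bounded away from zero as $M$ grows if the decoding order follows the received powers, and it can vanish otherwise.

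\subsection{Related Work}
In~\cite{ZZ,MZW}, the NSD of an uplink NOMA system is maximized offline. In~\cite{MC}, Mlika and Cherkaoui introduce the online grouping and power allocation (GPA) problem. For a single frame with binary powers, they give the $2$-competitive algorithm \textsc{bms} and a matching deterministic lower bound. They also prove NP-hardness for $M\ge3$ and leave $M=2$ open. In~\cite{MC2}, the same greedy rule is used inside a learning scheme. We know of no published ratio below $2$ for any $M\ge2$.

For $M=1$, the problem is online bipartite matching, whose optimal randomized ratio is $e/(e-1)$~\cite{KVV}. Its primal-dual analysis~\cite{DJK} uses the fact that deleting a vertex changes the matching along a single alternating path, which fails for NOMA groups. In~\cite{DHKMY}, each arrival receives a whole configuration of resources, and $e/(e-1)$ is approached when the capacities are large. Our devices have capacity one. In~\cite{BFFG}, the ratio $2$ is beaten for general coverage objectives when the arrival order is random. In~\cite{BTW}, that result is applied to reusable resources, whose order can be shuffled by the algorithm. Our slots cannot be shuffled.

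We borrow several ideas. The decreasing weights of Section~\ref{sec:arb} follow~\cite{DHKMY}. The random linking of slots extends the online correlated selection of~\cite{FHTZ} (see also~\cite{Gao}) from a choice between two elements to a choice between two groups. The hard input retires devices at random, as in~\cite{KVV,KPV}. Section~\ref{sec:ord} uses two-way random choices as in~\cite{FHTZ} and an accounting in the style of~\cite{DJK}. Its main new ingredient is an exchange lemma for SIC groups.

\subsection{Contributions}
All results concern a single frame with binary powers, and all randomized ratios are against an oblivious adversary. An instance is \emph{power-ordered} if the decoding order agrees with the received powers. This includes the equal-power setting of the single frame simulations in~\cite{MC}.
\begin{itemize}
\item The offline problem is NP-hard for every $M\ge2$, even with equal powers (Theorem~\ref{th:np}).
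\item For arbitrary powers, the ratio $2-\Omega(1/M)$ is achievable in polynomial time (Theorem~\ref{th:arb}). No randomized algorithm achieves less than $2-O(\sqrt{\ln M/M})$ (Theorem~\ref{th:low}).
\item For power-ordered instances with $M=2$, the ratio $25/13$ is achievable in the running time of \textsc{bms} (Theorem~\ref{th:two}).
\item For power-ordered instances, a single constant below $2$ is achievable for all $M$ (Theorem~\ref{th:main}). This is our main result. It is a statement about the competitive ratio only, not about running time.
\end{itemize}
The constants in Theorems~\ref{th:arb} and~\ref{th:main} are very small and are not optimized. We do not determine the exact optimal ratios.

\subsection{Organization}
Sections~\ref{sec:model} and~\ref{sec:form} describe the model and the problem. Section~\ref{sec:np} treats the offline scenario. Section~\ref{sec:arb} studies arbitrary powers, and Section~\ref{sec:ord} studies power-ordered instances. Section~\ref{sec:end} concludes.

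\subsection{Notations}
We write $\{a..b\}$ for the integers from $a$ to $b$, $x^+$ for $\max\{x,0\}$, and $\mathbf 1[\cdot]$ for an indicator. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{System Model}\label{sec:model}
We use the single frame, binary power model of~\cite{MC}. There are $m$ devices and $n$ slots. Device $i$ has one packet, which it may send in one slot with power $\bar e_i>0$. The packet is decoded if its signal to interference-plus-noise ratio is at least a threshold $b_i>0$, determined by the packet length and the bandwidth. The noise power is $1$. The gain of device $i$ in slot $j$ is $g_{ij}\ge0$. Arrival times and deadlines are modelled by setting $g_{ij}=0$ outside the window of device $i$.

Fix a slot $j$. Write $i'\prec i$, and say that $i'$ \emph{precedes} $i$, if $g_{i'j}<g_{ij}$. Ties are broken by index, so that the decoding order is total. The BS decodes the largest gain first, so a device suffers interference from the transmitting devices that precede it. Put
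\[
p_i=\bar e_ig_{ij},\qquad D_i=p_i/b_i-1 .
\]
A group $S$ is \emph{feasible} in the slot if $|S|\le M$ and
\begin{equation}\label{eq:feas}
\sum_{i'\in S,\ i'\prec i}p_{i'}\le D_i\qquad\text{for all }i\in S.
\end{equation}
Subsets of feasible groups are feasible. Devices with $D_i<0$ are ignored in the slot.

The instance is \emph{power-ordered} if, in every slot, $i'\prec i$ implies $p_{i'}\le p_i$. This holds when all $\bar e_i$ are equal. Our results for this case also apply, with arbitrary powers, to a BS that defines $\prec$ by received power.

\section{Problem Formulation}\label{sec:form}
Single frame GPA asks for pairwise disjoint groups $S_1,\dots,S_n$, with $S_j$ feasible in slot $j$, that maximize $\sum_j|S_j|$. We denote an optimal solution by $O_1,\dots,O_n$ and its NSD by $\OPT$. An online algorithm learns the gains of slot $j$ when that slot begins, and it must then fix $S_j$. Its NSD is denoted by $\ALG$.

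\begin{definition}
A randomized algorithm is \emph{$c$-competitive} if there is a constant $\alpha$ such that $\OPT\le c\,\E[\ALG]+\alpha$ for every input fixed in advance. It is \emph{strictly} $c$-competitive if this holds with $\alpha=0$.
\end{definition}

With $\bar e_i=b_i=1$ and gains in $\{0,1\}$, no two devices can share a slot. So the lower bound $e/(e-1)$ of~\cite{KVV} holds for every $M$, even with equal powers.

\section{NP-hardness and the Offline Scenario}\label{sec:np}
\begin{theorem}\label{th:np}
Single frame GPA is NP-hard for every $M\ge2$, even if $\bar e_i=b_i=1$ for all $i$.
\end{theorem}
\begin{IEEEproof}
Satisfiability is NP-hard when every variable occurs at most three times~\cite{Tovey}. Delete repeated literals and tautologies, eliminate pure literals, and negate variables where needed. Each remaining variable then occurs negatively in one clause and positively in one or two other clauses.

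Create a device for each clause and a slot for each variable. In the slot of a variable, the negative clause has gain $3/2$, the first positive clause has gain $1$, and the second, if any, has gain $2$. All other gains are $0$. By~\eqref{eq:feas}, the positive clauses form a feasible group, and so does the negative clause alone. The negative clause cannot join either positive one, because $3/2<1+1$ and $2<1+3/2$. Thus the two maximal groups of a slot correspond to the two truth values. All devices can be served if and only if the formula is satisfiable.
\end{IEEEproof}

\section{Competitive Algorithms for Arbitrary Powers}\label{sec:arb}
\subsection{The Spread-and-Round Algorithm}
In each slot, the algorithm computes a distribution over feasible groups and then draws a group in a way that is correlated with earlier slots. We start with the weighted problem in one slot, using the dynamic program of~\cite{LM}.

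\begin{lemma}\label{lem:dp}
Given nonnegative weights on the sorted devices and an integer $K\ge1$, a feasible group with at least $1-1/K$ times the maximum weight can be found in $O(mM^3K)$ operations.
\end{lemma}
\begin{IEEEproof}
Let $w>0$ be the largest weight of a device with $D_i\ge0$; if there is none, return the empty group. Round the weights down to multiples of $w/(MK)$. A group loses at most $w/K$, and the maximum weight is at least $w$. Scan the devices in the order $\prec$. For each cardinality up to $M$ and each rounded total weight, store a feasible group of least total received power. Device $i$ can extend a stored group exactly when that power is at most $D_i$.
\end{IEEEproof}

\begin{remark}
The greedy scan of~\cite{MC} finds a largest group in power-ordered instances. With unequal powers it need not, since a device of small gain and huge power can block all others. The dynamic program above, with unit weights, restores the ratio $2$ in that case.
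\end{remark}

Fix a small absolute constant $\lambda\in(0,1/4]$ and put $\theta=\lambda/M$. Suppose that slot $j$ comes with a distribution $y_j$ over feasible groups that does not depend on any random choice. Let $x_{ij}$ be the probability that a group drawn from $y_j$ contains $i$. Call $i$ \emph{light} in slot $j$ if $x_{ij}\le\theta$. The \emph{rounding procedure} treats slot $j$ as follows.
\begin{enumerate}
\item Draw $A_j$ and $B_j$ independently from $y_j$. A device \emph{appears} in $j$ if it is in exactly one of them. Collect and destroy all notes held by appearing devices.
\item With probability $\lambda$, make $j$ a \emph{sender}. A sender gives a note to at most one device. Each light appearing device gets it with probability exactly $1/(2M)$.
\item Suppose that $j$ is not a sender, that exactly one note was collected, and that its holder $i$ is light in $j$. Then \emph{link} $j$ to the slot $s$ that issued the note, and select the group containing $i$ if and only if the group selected in $s$ did not contain $i$. In every other case, select $A_j$ or $B_j$ by a fair coin.
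\item Serve the unserved members of the selected group.
\end{enumerate}
A link helps the holder of the note, but it can hurt another device that appears in both slots. The next lemma shows that the harm has an extra factor $\lambda$.

\begin{lemma}\label{lem:round}
There are absolute constants $C_1,c_1>0$, independent of $\lambda$, such that a device $i$ with $L=\sum_jx_{ij}$ is served with probability at least
\[
(1-C_1\lambda\theta)(1-e^{-L})+c_1\theta\,\mathbf 1[1\le L\le2].
\]
\end{lemma}
\begin{IEEEproof}
Write $x_j=x_{ij}$, $Q=\sum_jx_j^2$ and $u=\prod_j(1-x_j)$, so that $u\le e^{-L-Q/2}$. Let $T$ be the set of slots in which $i$ appears. Let $\chi$ indicate that $i$ lies in no $A_j\cap B_j$. Then $\E[\chi2^{-|T|}]=u$.

The links form a matching on the slots and do not depend on the fair coins. A link with both ends in $T$ is \emph{good} if it selects $i$ in exactly one of its two slots, and \emph{bad} otherwise. Let $b\le|T|/2$ be the number of bad links. Given everything except the fair coins, $i$ is missed with probability $0$ if there is a good link, and with probability $\chi2^{b-|T|}$ otherwise. Let $\mathcal G$ be the event that $\chi=1$, $|T|=2$, and these two slots are linked by a note of $i$. Since $2^b-1\le b2^{|T|/2}$,
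\begin{equation}\label{eq:miss}
\Pr[i\text{ is missed}]\le u+\E[\chi b2^{-|T|/2}]-\tfrac14\Pr[\mathcal G].
\end{equation}

We first bound the middle term. A bad link $s<t$ requires that $s$ gives its note to some $i'\ne i$ that is light in both slots. It also requires that $i$ and $i'$ are in the same group in one of these slots and in opposite groups in the other. In a slot $r$ where $i'$ is light, they are in opposite groups with probability at most $2\theta x_r$. The probabilities of being in the same group in slot $r$, summed over $i'$, total at most $2Mx_r$. So this necessary event has probability at most
\[
\frac{\lambda}{2M}\cdot8M\theta x_sx_t=4\lambda\theta x_sx_t,
\]
and it depends only on the random choices of slots $s$ and $t$. Every other slot $r$ contributes to $\chi2^{-|T|/2}$ an independent factor of mean
\[
(1-x_r)\bigl(1+(\sqrt2-1)x_r\bigr)\le e^{-x_r/2}.
\]
Summing over $s<t$, the middle term is at most $2\lambda\theta L^2e^{1-L/2}$, which is at most $C_1\lambda\theta(1-e^{-L})$.

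It remains to gain $\Omega(\theta)$ when $1\le L\le2$. If $Q\ge\theta/2$, then $u\le e^{-L}-\Omega(\theta)$ and we are done. Otherwise every $x_j\le1/2$, so $u\ge e^{-L-Q}\ge e^{-3}$. The slots where $i$ is not light contribute at most $Q/\theta<1/2$ to $L$. Hence the sum of $x_sx_t$ over pairs $s<t$ of slots where $i$ is light is at least $(1/4-Q)/2\ge1/16$.

For such a pair, $\chi=1$ and $T=\{s,t\}$ with probability at least $4x_sx_tu^2$. Condition on all drawn groups. Slot $s$ gives a note to $i$ with probability $\lambda/(2M)$. Given this, $t$ is a sender with probability $\lambda$. Each of the at most $2M$ other devices appearing in $t$ can hold a note only from its previous appearance, so it holds one with probability at most $\lambda/(2M)$. The link is therefore made with probability at least $(1-2\lambda)\lambda/(2M)\ge\theta/4$. Thus $\Pr[\mathcal G]\ge e^{-6}\theta/16$, and~\eqref{eq:miss} completes the proof.
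\end{IEEEproof}

We now choose the distributions. Define the continuous function
\[
\psi(L)=\begin{cases}e^L,&0\le L\le1,\\ e(2-L)(10-9L),&1\le L\le2,\\ 0,&L\ge2.\end{cases}
\]
Since $\int_1^2\psi=-e$, the bounded function $\Psi(L)=1-\psi(L)+\int_0^L\psi$ vanishes outside $[1,2]$. Put
\[
\omega(L)=\tfrac12e^{-L}+c_2\theta\,\psi(L).
\]
Here $c_2\in(0,1]$ is an absolute constant, independent of $\lambda$, so small that $c_2|\Psi|\le c_1$, $\omega>0$, and $-2\omega\le\omega'\le0$ wherever $\omega'$ exists.

The spread-and-round algorithm (\textsc{sr}) keeps a number $L_i$ for every device, initially $0$. Let $K=\lceil1/(\lambda\theta)\rceil$. In slot $j$, it repeats the following step $K$ times: find a group by Lemma~\ref{lem:dp} with weights $\omega(L_i)$, and add $1/K$ to $L_i$ for each member. This step ignores which devices have been served. The uniform distribution $y_j$ on these $K$ groups is passed to the rounding procedure.

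\begin{theorem}\label{th:arb}
There is an absolute constant $\eta>0$ such that, for every $M$ and arbitrary powers, \textsc{sr} is strictly $(2-\eta/M)$-competitive.
\end{theorem}
\begin{IEEEproof}
Let $L_i$ denote the final values, and let $O=\bigcup_jO_j$. Since $\omega$ is nonincreasing, each group found in slot $j$ has weight at least $(1-1/K)\sum_{i\in O_j}\omega(L_i)$. Also, $\int_L^{L+1/K}\omega\ge e^{-2/K}\omega(L)/K$. Summing over all steps gives
\[
\sum_i\int_0^{L_i}\omega\ \ge\ (1-3/K)\sum_{i\in O}\omega(L_i).
\]
Let $G(L)=\omega(0)-\omega(L)+\int_0^L\omega$. It follows that
\[
\sum_iG(L_i)\ge(1-3/K)\,\omega(0)\,\OPT.
\]
We have $G(L)=1-e^{-L}+c_2\theta\Psi(L)$. By Lemma~\ref{lem:round}, device $i$ is thus served with probability at least $(1-C_1\lambda\theta)G(L_i)$. Choose $\lambda$ with $(C_1+3)\lambda\le c_2/2$. Then
\begin{align*}
\E[\ALG]&\ge(1-c_2\theta/2)(\tfrac12+c_2\theta)\,\OPT\\
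&\ge\tfrac12(1+c_2\lambda/M)\,\OPT,
\end{align*}
and $\eta=c_2\lambda$ has the required property.
\end{IEEEproof}

\subsection{A Lower Bound for Randomized Algorithms}
The gain in Theorem~\ref{th:arb} has to vanish as $M$ grows.

\begin{theorem}\label{th:low}
With arbitrary powers and $M\ge2$, every randomized online algorithm has competitive ratio at least $2-O(\sqrt{\ln M/M})$, even if $b_i=1$ for all $i$.
\end{theorem}
\begin{IEEEproof}
We may assume that $M$ is large. There are $M$ classes of devices, and class $c$ has power $2^{2cM}$. A slot offers one \emph{batch} of $M$ devices from each class, and all other gains are $0$. The batch of class $c$ has received powers $2^\ell$ for $(c-1)M\le\ell<cM$. Each batch satisfies~\eqref{eq:feas}. If $c<c'$, a device in the batch of $c'$ has a smaller gain but a larger received power than a device in the batch of $c$, so the two are incompatible. Hence the feasible groups are exactly the subsets of single batches.

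It suffices to bound deterministic algorithms on a random input. There are $R=\lceil M^2\ln M\rceil$ phases. Phase $r=0,\dots,R-1$ starts with $N_r=N_0(1-M^{-2})^r$ \emph{live} devices per class. Here $N_0$ is a large multiple of $M^{2R+3}$, and $m=MN_0$. The phase has $N_r/M^2$ slots. The batches of each class are disjoint, uniformly random sets of its live devices. After the phase, its slots are assigned to the classes uniformly at random, equally many to each class. In each slot, the batch of the assigned class is \emph{retired} and ceases to be live. Serving the retired batches gives $\OPT\ge(1-1/M)m$.

Fix a phase, and call a device \emph{waiting} if it is unserved when the phase starts. Let $u_c$ be the waiting fraction of the live devices of class $c$. Put $\delta=\sqrt{5\ln M/M}$ and $v_c=u_c+\delta$. For a sample of size $t$ drawn without replacement, a sample fraction deviates from its mean by more than $d$ in a given direction with probability at most $e^{-2d^2t}$~\cite{Hoeffding}. So a batch has more than $v_cM$ waiting devices with probability at most $M^{-10}$. Each of the following therefore fails with probability at most $M^{-6}$.
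\begin{itemize}
\item At most a fraction $M^{-4}$ of the batches of class $c$ have more than $v_cM$ waiting devices. This follows from Markov's inequality.
\item The waiting fraction of the devices retired from class $c$ is within $M^{-4}$ of $u_c$. This holds because they form a uniform sample and $N_0$ is large.
\end{itemize}
Both hold for all classes and phases with probability $1-O(M^{-2})$. Assume for now that they do.

Let $a_c$ be the fraction of the slots of the phase in which the algorithm serves class $c$, so that $\sum_ca_c\le1$. It serves at most $(N_r/M)(a_cv_c+M^{-4})$ devices of class $c$. The value $v_c'$ for the next phase thus satisfies
\begin{align*}
v_c'&\ge v_c-\frac{N_r}{MN_{r+1}}(a_cv_c+2M^{-4})\\
&\ge v_c\Bigl(1-\frac{M(a_c+M^{-3})}{M^2-1}\Bigr),
\end{align*}
where we used $v_c\ge\delta\ge2/M$. The subtracted fractions sum over $c$ to at most $1/(M-1)$. Hence $\prod_cv_c'\ge e^{-1/(M-2)}\prod_cv_c$. Put $q=1-1/(M(M-2))$. By the inequality of arithmetic and geometric means, the average of the $u_c$ in phase $r$ is at least $q^r-\delta$.

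Phase $r$ retires $mM^{-2}(1-M^{-2})^r$ devices. Without any conditioning, an expected fraction of at most $1/M$ of them is served during the phase, because the assignment is drawn afterwards. So the expected fraction of all devices that are never served is at least
\[
\sum_{r<R}\frac{(1-M^{-2})^rq^r}{M^2}-\delta-O(1/M).
\]
The infinite series is at least $(M-2)/(2M-2)$, and its tail from $R$ is at most $1/M$. Thus $\E[\ALG]\le(1/2+O(\delta))m$. Since $m$ can be arbitrarily large, an additive constant does not help.
\end{IEEEproof}

\section{Competitive Algorithms for Power-Ordered Instances}\label{sec:ord}
\subsection{Sealed Coins}
The algorithms of this section sometimes let a fair coin decide which of two devices transmits. They then \emph{seal} the coin, which means that no decision depends on it until it is opened. A device is \emph{fresh} if it is known to be unserved, \emph{done} if it is known to be served, and \emph{pending} if the answer depends on a sealed coin. Initially all devices are fresh. Given the history that the algorithm has consulted, the sealed coins are independent and fair.

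Fix parameters $\rho>0$ and $\kappa\in(0,1/2)$. The \emph{debt} $\phi_i$ of a fresh, pending or done device is $1$, $1/2+\kappa$ or $0$, respectively. The \emph{reward} of an operation is $\rho$ times the number of devices it serves, minus the decrease of the total debt. There are three operations.
\begin{itemize}
\item \emph{Serve} a fresh device. It becomes done. The reward is $\rho-1$.
\item \emph{Toss} two fresh devices. A new sealed coin chooses the one that is served, and the two become pending \emph{partners}. The reward is $\rho-1+2\kappa$.
\item \emph{Open} a coin from an earlier slot. One partner becomes done and the other fresh. The reward is $-2\kappa$.
\end{itemize}
No operation increases the conditional expected debt of any device. To \emph{probe} a device is to open its coin if it is pending, and then to serve it if it is fresh. A probed device always ends up done.

A device is \emph{active} if it is not done at the start of the slot. A \emph{rule} for the slot is an adaptive sequence of operations whose served devices form a feasible group for every outcome of the coins. Let $R$ be its total reward and $\phi_i'$ the debts it leaves.

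\begin{lemma}\label{lem:debt}
Let $\varepsilon\ge0$. Suppose that, in every slot and after every consulted history, the algorithm uses a possibly random rule with
\begin{equation}\label{eq:rule}
\E[R]\ge\sum_{i\in O}\bigl(\E[\phi_i']+\varepsilon\bigr)
\end{equation}
for every feasible group $O$ of active devices. Then it is strictly $(\rho+\varepsilon)/(1+\varepsilon)$-competitive.
\end{lemma}
\begin{IEEEproof}
Let $R_j$ be the reward of slot $j$ and $\phi_i^j$ the debts after it. By definition,
\[
\rho\,\ALG=\sum_jR_j+\sum_i(1-\phi_i^n).
\]
Every term of the last sum is nonnegative, and $\E[\phi_i^n]\le\E[\phi_i^j]$. Apply~\eqref{eq:rule} to the active part of $O_j$, whose other members have debt $0$. At most $\ALG$ devices of $\bigcup_jO_j$ are inactive in their slot. Therefore $\rho\,\E[\ALG]\ge\OPT+\varepsilon(\OPT-\E[\ALG])$.
\end{IEEEproof}

\subsection{Device Pairing}
\begin{theorem}\label{th:two}
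For power-ordered instances with $M=2$, there is a strictly $25/13$-competitive randomized algorithm.
\end{theorem}
\begin{IEEEproof}
We verify~\eqref{eq:rule} with $\rho=25/13$, $\kappa=5/104$ and $\varepsilon=0$. Multiply all debts and rewards by $104$. A fresh (F) device has debt $104$, and a pending (P) device has debt $57$. Serving earns $96$, tossing earns $106$, and opening costs $10$. Probing a P device earns at least $38$ in expectation. To \emph{try} two P devices is to probe the first and, if this serves nobody, the second. This earns at least $\frac34\cdot96-\frac32\cdot10=57$ in expectation, whether or not they are partners.

Consider active devices only. A feasible pair $a\prec b$ has one of the patterns FF, FP, PF and PP. The \emph{predecessors} of $b$ are the devices $a\prec b$ with $p_a\le D_b$. They form an initial segment of the order, because the instance is power-ordered. For a pattern XY that occurs, let $a$ be the first device of type X, and let $b$ be a device of type Y with the most predecessors. This \emph{extreme pair} is feasible. Call the pattern \emph{rich} if it has a feasible pair $a'\prec b'$ disjoint from $\{a,b\}$. Then $a$ and $a'$ are both predecessors of $b$ and of $b'$, so one device from $\{a,a'\}$ and one from $\{b,b'\}$ can always be served together. If the pattern is not rich, each of its pairs meets $\{a,b\}$.

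Below, all rewards and remaining debts are expectations.

\emph{Case 1: FF occurs.} If it is rich, two tosses earn $212\ge208$. Otherwise serve the extreme pair. This earns $192$ and leaves every group with debt at most $161$.

\emph{Case 2: FF does not occur, but FP or PF does.} If one of them is rich, a toss and a try earn at least $163\ge161$. Otherwise choose an occurring mixed pattern uniformly, and probe both members of its extreme pair. This earns at least $134$. A mixed pair is left with debt at most $161-57/2$, and any other group with at most $114$.

\emph{Case 3: only PP occurs.} If it is rich, two tries earn at least $114$, which suffices. Otherwise every feasible pair meets the extreme pair $\{a,b\}$. If there is no F device, probe $a$ and $b$. This earns at least $76$ and leaves debts of at most $57$. So let $c$ be an F device.
\begin{itemize}
\item Suppose that $a$ and $b$ are not partners. Probe $a$. If this serves $a$, probe $b$; otherwise serve $c$. This earns $38+19+48=105$ and leaves debts of at most $104$.
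\item Suppose that they are partners and one of them forms a feasible pair with a third device $d$. Open their coin and serve the fresh one. If it is the one paired with $d$, probe $d$. This earns $86+19=105$ and leaves debts of at most $104$.
\item Suppose that they are partners and $\{a,b\}$ is the only feasible pair. Probing both earns $86$. If there are two F devices, probe both with probability $1/10$ and toss two F devices otherwise. This earns $104$, and $\{a,b\}$ is left with debt $102.6$. If $c$ is the only F device, probe both or serve $c$ with equal probability. This earns $91$ and leaves debts of at most $57$.
\end{itemize}

\emph{Case 4: no pair is feasible.} Use the first available option among tossing two F devices, serving one, trying two P devices, and probing one. The rewards are at least $106$, $96$, $57$ and $38$. The remaining debts are at most $104$, $57$, $57$ and $0$. If there is no active device, do nothing.

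Lemma~\ref{lem:debt} now gives the theorem.
\end{IEEEproof}

\subsection{Groups of Any Size}
From now on, $\rho=2$, $k$ is a large absolute integer constant, $\kappa=1/k$, and $M\ge k^4$. Smaller $M$ will be covered by Theorem~\ref{th:arb}. Fix a slot of a power-ordered instance and consider active devices only.

A toss earns $2\kappa$ more than a plain service, but it needs two interchangeable devices. An \emph{entry} is either a \emph{single} device or a \emph{couple} of two fresh devices. The \emph{load} of a sequence of entries is the sum, over its entries, of the largest $p_i$ in the entry. The sequence is a \emph{plan} if
\begin{itemize}
\item the devices of each entry precede those of the next, and
\item for each device $i$ in an entry, the load of the earlier entries is at most $D_i$.
\end{itemize}
Deleting entries from a plan leaves a plan, and every feasible group is a plan. The \emph{size} $\sigma(P)$ counts $1/2$ for each pending single and $1$ for each other entry. If $P$ has $t$ couples and $s$ pending singles, its \emph{value} is
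\[
\val(P)=(1-\kappa^2)\sigma(P)+2\kappa(t-s).
\]
Note that $\val(P)\ge(1-5\kappa)\sigma(P)$.

\begin{lemma}\label{lem:exec}
For every plan $P$ of size at most $M$, there is a rule with $\E[R]\ge\val(P)$.
\end{lemma}
\begin{IEEEproof}
Toss the couples, serve the fresh singles, and open the coins of the pending singles. Serve those of them that become fresh, as long as fewer than $M$ devices are served in the slot. The result satisfies~\eqref{eq:feas}. Let $X$ be the number of devices that would be served without the limit $M$. Then $R\ge\min\{X,M\}+2\kappa(t-s)$. The mean of $X$ is $\sigma=\sigma(P)\le M$. Its variance is at most $s/4\le\sigma$, since distinct coins are independent and two partners together contribute exactly one. By the Cauchy--Schwarz and Markov inequalities,
\[
\E[(X-M)^+]\le\sqrt{\sigma\Pr[X>M]}\le\sigma/\sqrt M\le\kappa^2\sigma.
\]
\end{IEEEproof}

The next exchange lemma is the heart of the proof. It turns $k$ groups that are nearly disjoint and nearly fresh into one plan that is better than their average.

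\begin{lemma}\label{lem:exchange}
Let $A=5000$ and let $k$ be large enough. Given $k$ feasible groups of active devices, call a device \emph{irregular} if it is pending or lies in more than one of them, and \emph{regular} otherwise. Let $W$ be the average size $\sigma$ of the groups, and $H$ their average number of irregular members. Then some plan of size at most $M$ has value at least
\[
(1+A\kappa^2)W-4\kappa H.
\]
\end{lemma}
\begin{IEEEproof}
We may assume $W>0$. A group with more than $3W$ members has value at least $1.5(1-5\kappa)W$, which suffices. So assume that there is none; in particular, $W\ge1/3$. The groups themselves have average value at least $(1-\kappa^2)W-2\kappa H$, which suffices if $kH\ge(A+1)W$. So assume $kH=O(W)$.

\emph{Step 1: forming couples within each group.}
Put each group in a queue sorted by $\prec$. The \emph{level} of a queue is the total received power of the devices removed from it. By~\eqref{eq:feas}, it is at most $D_i$ for the head $i$. Each queue builds a plan, initially empty, and may hold one device as a \emph{ticket}. Scan the devices in order, skipping those that are in no queue. The current device $i$ is the head of every queue that contains it. Do the following.
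\begin{enumerate}
\item[(a)] If $i$ is regular, choose a nonempty queue $q$ of least level. This level is at most $D_i$. If $i$ is the head of $q$, call this an \emph{own event}. Otherwise call it a \emph{foreign event} and act as follows. If $q$ has no ticket, $i$ becomes its ticket. If $q$ has a ticket $i'$, append the couple $\{i',i\}$ to its plan, clear the ticket, and remove the head of $q$.
\item[(b)] For each queue with head $i$, append an entry to its plan. The entry is $\{i',i\}$ if the queue has a ticket $i'$ and $i$ is fresh, and is the single $i$ otherwise. Clear the ticket and remove $i$.
\end{enumerate}
The level of a queue does not change while it holds a ticket. So every device of an appended entry has $D_i$ at least the current level. Moreover, the entry raises the load by no more than the accompanying removal raises the level. In (a), this is because $i$ precedes the removed head and the instance is power-ordered. Each queue thus builds a plan. It has one entry for each member of the group, so its size is at most $M$, and its size is at least that of the group.

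Let $F$ be the number of foreign events. At least $F/2$ tickets are issued. Each ends in a couple unless it meets a pending head, so there are at least $F/2-kH$ couples. There are at most $kH$ pending singles. The $k$ plans therefore have average value at least $(1-\kappa^2)W+\kappa^2F-4\kappa H$. This suffices if $F\ge(A+1)W$. So assume $F=O(W)$.

\emph{Step 2: switching between groups.}
There are $kW+O(W)$ entries in all. At most $kH+2F=O(W)$ of them were not created at own events. Call a queue \emph{heavy} if its plan has more than $W/100$ such entries. There are $O(1)$ heavy queues, with $O(W)$ entries in total. Set their plans aside.

Number the own events of the other queues $0,1,\dots,Z$ in order of occurrence, so that $Z=kW+O(W)$. Let $i_z$ be the device of event $z$, and $\mu_z$ the level of its queue just before the event. The least level of a nonempty queue never decreases. Hence
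\[
i_0\prec\dots\prec i_Z,\quad \mu_0\le\dots\le\mu_Z,\quad \mu_z\le D_{i_z}.
\]
Cut the plans of these queues just before the entries of events $1,\dots,Z$. In the piece that starts at event $z$, replace the first entry by the couple $\{i_{z-1},i_z\}$, and call the result \emph{block} $z$. The first piece of each plan, possibly empty, is an \emph{initial block}. Sizes are unchanged, and every block has size at most $W/100+1$.

Give each block an interval of integers. It starts at $z$ for block $z$, and at $1$ for an initial block. It ends at $z'$ if the piece was followed in its plan by event $z'$, and at $Z$ if the piece was last.

We claim that \emph{blocks with pairwise disjoint intervals, concatenated from left to right, form a plan}. Call a plan \emph{$z$-ready} if its load is at most $\mu_z$ and all its devices precede $i_z$. The empty plan is $0$-ready, and a $z$-ready plan is $z'$-ready for all $z'\ge z$. The couple $\{i_{z-1},i_z\}$ can be appended to a $(z-1)$-ready plan. The load is then at most $\mu_z+p_{i_z}$, which is the level of the queue after event $z$. By Step 1, the rest of block $z$ can be appended too. If the piece was followed by event $z'$, the result is $z'$-ready. An initial block followed by event $z'$ is also $z'$-ready. The claim follows by induction.

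Let $K=k+O(1)$ be one more than the number of queues that are not heavy. Exactly $K$ intervals start at $1$. For each $z\in\{1..Z-1\}$, exactly one interval ends at $z$ and exactly one starts at $z+1$. So the blocks split into $K$ plans, called \emph{routes}, each of whose intervals partition $\{1..Z\}$.

The routes and the heavy plans are $k+1$ plans. They have total size at least $kW$, at least $Z$ couples, and $O(W)$ singles. Their average value is therefore at least
\begin{equation}\label{eq:avg}
\frac{(1+2\kappa-O(\kappa^2))kW}{k+1}=(1+\kappa-O(\kappa^2))W.
\end{equation}
This suffices if no route has size above $M$.

\emph{Step 3: restoring the limit on the group size.}
To \emph{trim} a plan of size at least $t$ to $t$ is to delete entries, singles first, until the size is at most $t$. The size then exceeds $t-1$. If $W\le M/2$, an oversized route trimmed to $M$ has value at least $(1-5\kappa)(M-1)\ge1.5W$. So assume $W>M/2\ge k^4/2$.

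Call a plan \emph{good} if it has size at least $W$ and at least $0.9W$ couples. Trimmed to $W\le M$, a good plan keeps at least $0.9W$ couples and has at most $0.2W$ pending singles. Its value is then at least $(1-\kappa^2)(W-1)+1.4\kappa W$, which suffices. So assume that no plan is good.

We show that every route $Y$ has size at most $W+O(\kappa W)$. Put $\zeta=Z/K=W+O(\kappa W)$. The \emph{excess} of a block with interval $I$ is its size minus $|I|/K$. The excesses of the blocks of $Y$ sum to $\sigma(Y)-\zeta$.

Split $\{1..Z\}$ into $25$ consecutive parts of at most $\ell=\lceil Z/25\rceil$ points, and sort the blocks of $Y$ by the part in which they start. Discard the blocks with $|I|>\ell$. Each of these is the last one starting in its part, and has negative excess because $\zeta/25>W/100+1$. For some part, the remaining blocks have total excess at least $(\sigma(Y)-\zeta)/25$. Their intervals form one interval $J$, possibly empty, with $|J|\le2\ell$.

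At most $|J|+K$ of the blocks $1,\dots,Z$ have intervals that meet $J$. So some route has at least $\zeta-|J|/K-1$ of these blocks that avoid $J$, and each contains a couple. Combine them with the chosen blocks of $Y$. By the claim of Step 2, the result is a plan. It has at least $0.92\zeta-2\ge0.9W$ couples, and its size is at least
\[
\zeta-1+(\sigma(Y)-\zeta)/25.
\]
Since the plan is not good, this is less than $W$. Hence $\sigma(Y)\le W+O(\kappa W)$.

Finally, trim every oversized route to $M\ge W$. Each loses $O(\kappa W)$ in value. An oversized route is not good, so it has at least $0.1W$ singles. Thus there are only $O(1)$ such routes. The average~\eqref{eq:avg} drops by $O(\kappa^2W)$ and remains above $(1+A\kappa^2)W$ for large $k$.
\end{IEEEproof}

\begin{theorem}\label{th:main}
There is an absolute constant $\eta'>0$ such that, for every $M$, power-ordered instances admit a strictly $(2-\eta')$-competitive randomized algorithm.
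\end{theorem}
\begin{IEEEproof}
If $M<k^4$, Theorem~\ref{th:arb} gives the ratio $2-\eta/k^4$. For $M\ge k^4$, we verify~\eqref{eq:rule} with $\varepsilon=\kappa^2$. Lemma~\ref{lem:debt} then gives the ratio $(2+\kappa^2)/(1+\kappa^2)<2$.

A slot has finitely many deterministic rules and feasible groups. By the minimax theorem, it is enough to satisfy~\eqref{eq:rule} on average over any given distribution of feasible groups of active devices. Let $x_i$ be the marginals of this distribution. Let $N$ be their sum, $h$ their sum over pending devices, and $Q=\sum_ix_i^2$. Put $w=N-h/2$, so that $\sum_ix_i\phi_i=w+\kappa h$. We need a rule with
\[
\Pi:=\E[R]-\sum_ix_i\E[\phi_i']\ \ge\ \kappa^2N.
\]
One of the following three rules works.

\emph{Rule 1.} Draw a group from the distribution and probe all its members. Then $\E[R]\ge w-2\kappa h$ and $\E[\phi_i']\le(1-x_i)\phi_i$. Since $\phi_i\ge1/2$, we get $\Pi\ge Q/2-3\kappa h$. We may therefore assume
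\begin{equation}\label{eq:Q}
Q\le6\kappa h+2\kappa^2N.
\end{equation}

\emph{Rule 2.} Scan the active devices in order, as \textsc{bms} does. Probe $i$ if fewer than $M$ devices have been served in the slot and their total received power is at most $D_i$. Let $X$ be the number of devices served, $C$ the number of coins opened, and $U$ the set of devices that are probed but not served. Then $R=X-2\kappa C$ and $|U|\le C$. An opening leads to the service of the probed device with probability $1/2$, so $\E[C]\le2\E[X]$.

For every feasible group $O$ of active devices, $X\ge|O\setminus U|$. Indeed, suppose that each of the first $r-1$ served devices comes no later than the corresponding member of $O\setminus U$. Their total power is then no larger, because the instance is power-ordered. So the $r$th member of $O\setminus U$ is served, unless an $r$th device is served before it. The claim follows by induction.

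Average over $O$, and use $x_i\le6\kappa+x_i^2/(24\kappa)$ and~\eqref{eq:Q}. This gives
\[
N\le X+\sum_{i\in U}x_i\le X+6\kappa C+\frac h4+\frac{\kappa N}{12}.
\]
Consequently,
\[
\E[R]\ge\frac{1-4\kappa}{1+12\kappa}\Bigl(N-\frac h4-\frac{\kappa N}{12}\Bigr)\ge N-\frac h4-17\kappa N,
\]
and $\Pi\ge h/4-18\kappa N$. We may therefore assume $h\le80\kappa N$. By~\eqref{eq:Q}, we then have $Q\le500\kappa^2N$.

\emph{Rule 3.} Draw $k$ groups independently from the distribution, and apply Lemmas~\ref{lem:exchange} and~\ref{lem:exec}. We have $\E[W]=w\ge N/2$. A device $i$ lies in a given group and in another one with probability at most $kx_i^2$. Hence $\E[H]\le h+kQ\le580\kappa N$, and
\begin{align*}
\Pi&\ge A\kappa^2w-4\kappa\E[H]-\kappa h\\
&\ge(2500-2320-80)\kappa^2N\ge\kappa^2N.
\end{align*}
\end{IEEEproof}

\subsection{Running Time Complexity}
We count operations on real numbers. In each slot, \textsc{sr} sorts the devices and applies Lemma~\ref{lem:dp} $K=O(M)$ times, for a total of $O(nm(M^5+\log m))$. The algorithm of Theorem~\ref{th:two} sorts the devices, counts predecessors by binary search, and inspects a constant number of extreme pairs. It runs in $O(nm\log m)$ time, like \textsc{bms}. The algorithm of Theorem~\ref{th:main} solves a finite zero-sum game in each slot, and we claim no polynomial bound for it.

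\section{Conclusion}\label{sec:end}
We studied single frame online NOMA grouping with binary powers, and showed that the offline problem is NP-hard already for pairs. Online, randomization beats the ratio $2$ against an oblivious adversary for every group size $M$. With arbitrary powers, the best possible improvement lies between $\Omega(1/M)$ and $O(\sqrt{\ln M/M})$. When decoding follows the received powers, the improvement is bounded below by a constant, and the ratio $25/13$ is achievable for pairs. The exact rate for arbitrary powers remains open. So does the question of whether $e/(e-1)$ is achievable for power-ordered instances with $M\ge2$.

\end{document}
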